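# Symmetry Breaking Can Close the Extrapolation Window of Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped linear-attention block trained on graph connectivity from permutation-symmetric weights learns one attenuation factor for all graphs, and extra loops then solve harder graphs (Yang et al., 2026). We ask: *does training keep this shared factor when the symmetry is not exact?* For every exchangeable training law, we compute the curvature of the loss in two families of symmetry-breaking directions, up to an explicit error. One spectral statistic governs both, with opposite signs and a prefactor $3^K$ at training depth $K$. This gives a criterion for the symmetric optimum to be a strict saddle, which mixtures of short and long paths can satisfy. We then follow gradient flow out of the saddle. From initializations arbitrarily close to the identity, it learns a separate factor for each of two graph families. On a mixture of stars and paths, this lowers the loss by an arbitrarily large constant factor. Yet the resulting block fails on the paths at every depth, while the symmetric block solves them at $\Theta(K)$ consecutive depths. Conversely, for a fixed Erdős–Rényi law and large $K$, the symmetric optimum is stable.

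## 1 Introduction

A looped model can be run for more iterations than it saw in training. The extra iterations may solve harder inputs (Schwarzschild et al., 2021), or they may destroy a correct answer (Bansal et al., 2022). The outcome depends on which update rule training selects.

For graph connectivity, Yang et al. (2026) identified this rule. From permutation-symmetric weights, their block learns to take powers of a graph operator and to attenuate the result. Attenuation is a hedge against training graphs that $K$ loops cannot resolve, and it eventually creates false connections. The block therefore succeeds within a finite window of test depths.

This window is long because the attenuation is *pooled*. A block trained only on hard graphs would hedge heavily. If most training graphs are easy, the shared factor stays near one, and the hard graphs inherit a long window. A block that could tell the two kinds apart would reach a lower loss by hedging only on the hard ones. Symmetric weights cannot do this, but the model has $2N^2$ parameters. *Can the other parameters separate the two kinds of graphs, and will training use them?*

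We answer both questions in the same model and with the same loss:

- **We give a saddle criterion for every exchangeable law.** The symmetric optimum is a strict saddle once the unresolved error is sufficiently correlated, with either sign, with an explicit spectral statistic (Theorem 1). This happens on path mixtures whose certified extrapolation gain is unbounded (Example 1).
- **We identify a stable regime.** For a fixed law of full support and large $K$, every initialization near the identity converges to a symmetric optimum (Theorem 2).
- **We determine where a family of escaping trajectories ends.** A small rotation of the weights makes the attenuation depend on the graph (Proposition 1). Gradient flow uses it to give each of two families the factor it would have learned on that family alone (Theorem 3).
- **We show that the window can disappear.** On stars and paths, the limit has much lower loss than the symmetric optimum, but with high probability no test depth solves the paths (Example 2).

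## 2 Related Work

**Training dynamics on invariant subspaces.** Yang et al. (2026) is the closest work. They prove that their solution is stationary for the full loss, and claim optimality only among symmetric weights. Our results are consistent with theirs and concern the remaining directions. Reductions to invariant subspaces also underlie recent analyses of graph search (Ma and Sojoudi, 2026) and inductive reasoning (Musat et al., 2026).

**Shortcuts and overthinking.** Ye et al. (2026) show that graphs beyond a transformer's capacity promote a degree-based heuristic. Their dynamics take place within equivariant weights, whereas our shortcut requires leaving them. For in-context regression, Xiao and Li (2026) trace overthinking to the pruning of weak spectral directions.

**Symmetry breaking.** Nordenfors et al. (2023) showed that an equivariant stationary point can be stable among equivariant models and unstable in the full parameter space. Chlon and Chlon (2026) quantify symmetry breaking caused by a rank constraint, which our model does not have. Decomposing a Hessian under the permutation group is an established method (Arjevani and Field, 2020). To our knowledge, the stability of the looped connectivity solution and its effect on the window have not been studied.

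Our loop turns out to be a product of slightly rotated contractions, as in the quantum Zeno effect (Misra and Sudarshan, 1977). We analyze it with a first-order corrector, a standard device in adiabatic theory.

## 3 Problem Setting

We use the setting of Yang et al. (2026).

**Task and model.** Let $G$ be a simple graph on $[N]$ with Laplacian $L_G$ and $c_G$ components. The input is
$$P_G=I-\frac{L_G}{2\max\{1,d_{\max}(G)\}},$$
whose spectrum lies in $[0,1]$. The target $\Pi_G$ is the projector onto vectors that are constant on components. With $\mathcal N(Z)=\operatorname{diag}(Z\mathbf 1)^{-1}Z$, the model and loss are
$$H_0=P_G,\qquad H_{t+1}=\mathcal N(H_tWH_t^\top H_tV),\qquad \mathcal L_K=\tfrac12\mathbb E_G\|H_K-\Pi_G\|_F^2 .$$
The training law is exchangeable, meaning invariant under vertex relabeling. Training is gradient flow on all entries of $W$ and $V$.

**Inference.** Fix $\tau\in(0,1)$. At depth $T$, the pair $(i,j)$ is declared connected if its score $(H_T)_{ij}/\sqrt{(H_T)_{ii}(H_T)_{jj}}$ exceeds $\tau$. The block *solves* $G$ if every label is correct.

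**Notation.** Put $E=\mathbf 1\mathbf 1^\top/N$, $F=I-E$, $n=N-1$, $m=3^K$ and $e_t=(3^t-1)/2$. Define
$$\kappa_G=c_G-1,\qquad \delta_G=\|P_G^m-\Pi_G\|_F^2,$$
with means $\kappa>0$ and $\delta$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm.

**The symmetric optimum.** We use the following results of Yang et al. For $W=aF+bE$ and $V=cF+dE$ with positive coefficients,
$$H_t=E+\gamma^{e_t}(P_G^{3^t}-E),\qquad \gamma=\frac{ac}{bd}. \tag{1}$$
Gradient flow from such weights converges to a pair of the same form with
$$\gamma_*^{e_K}=q_*:=\frac{\kappa}{\kappa+\delta},\qquad \mathcal L_K=\frac{\kappa\delta}{2(\kappa+\delta)}.$$
We call any positive pair with this ratio a *symmetric optimum*. It is stationary for the full loss. By their Proposition 1, it solves $G$ at every integer depth with $\mathsf{Hard}(G)<T<\underline T_K$, where
$$\mathsf{Hard}(G)=\log_3\frac{\log\left(s_{\max}\frac{1+\tau}{1-\tau}\right)}{-\log\rho},\qquad \underline T_K=\log_3\left[1+\frac{(m-1)\log\frac1{1-\tau}}{\log(1+\delta/\kappa)}\right]. \tag{2}$$
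Here $s_{\max}$ is the largest component size and $\rho$ is the largest non-unit eigenvalue of $P_G$. For $0<\delta\le\kappa$, the certified gain $\underline T_K-K$ equals $\log_3(\kappa/\delta)+O(1)$.

## 4 Stability of Training

**One spectral statistic.** Define
$$h(r)=\frac{1-r^2}{1+r+r^2},\qquad \varphi(\lambda)=\sum_{t\ge0}3^{-t-1}h\bigl(\lambda^{2\cdot3^t}\bigr),\qquad \sigma(G)=\frac1n\operatorname{tr}\varphi(P_G).$$
The function $\varphi$ is continuous and decreases from $1/2$ to $0$ on $[0,1]$. Thus $\sigma$ is an average over the whole spectrum, and it increases when edges are added without raising the maximum degree. Weighting it by unresolved error and by component count gives
$$\sigma_{\rm res}=\frac{\mathbb E[\delta_G\sigma(G)]}{\delta},\qquad \sigma_{\rm cmp}=\frac{\mathbb E[\kappa_G\sigma(G)]}{\kappa}.$$
Also put $\zeta=\mathbb E\operatorname{tr}(P_G^m-E)$, so that $\zeta\ge\kappa+\delta$.

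We perturb $W$ and $V$ in opposite ways. For an operator $X$ on $\mathbf 1^\perp$, set
$$W(\alpha)=bE+aFe^{\alpha X},\qquad V(\alpha)=dE+cFe^{-\alpha X}. \tag{3}$$
Let $X_\pm=(Y\pm Y^\top)/\sqrt{2n}$, where $Y$ has independent standard normal entries in an orthonormal basis of $\mathbf 1^\perp$. Put $\nu_+=3$ and $\nu_-=-1$.

**Theorem 1 (Curvature at the symmetric optimum).** *Let the training law be exchangeable with $\kappa,\delta>0$. At every symmetric optimum, the curve (3) with $X=X_\pm$ satisfies*
$$\mathbb E_X\,\partial_\alpha^2\mathcal L_K\big|_{\alpha=0}=\nu_\pm q_*^2\bigl[3^K\delta(\sigma_{\rm res}-\sigma_{\rm cmp})+R_\pm\bigr],\qquad |R_\pm|\le3K^2\zeta .$$
*In particular, suppose that*
$$3^K\delta\,|\sigma_{\rm res}-\sigma_{\rm cmp}|>3K^2\zeta. \tag{4}$$
*Then every symmetric optimum is a strict saddle, and the initializations from which gradient flow converges to one have Lebesgue measure zero. If also $\sigma_{\rm res}>\sigma_{\rm cmp}$, the Hessian has at least $\binom{N-1}{2}$ negative eigenvalues.*

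*Proof Idea.* The two perturbations nearly cancel at first order, leaving a cost of order $K^2$. At second order, each loop rescales the slow modes by an amount that depends on the rest of the spectrum, and every later loop triples this change. Symmetric $X$ amplifies and antisymmetric $X$ damps, both through the same function $h$. One of the two can therefore exploit a correlation of either sign (Appendix B.1).

Suppose $|\sigma_{\rm res}-\sigma_{\rm cmp}|$ and $\kappa/\zeta$ are bounded below. Then (4) holds whenever the certified gain is less than $K-2\log_3K-O(1)$. A vanishing gap in $\sigma$ can also suffice.

**Example 1 (Short and long paths).** Let $G_{N,s}$ consist of $N/s$ disjoint paths on $s$ vertices. Take $3\le s\le L/2$ and $N\ge2L$, with $s\mid L$ and $L\mid N$. Train on uniform relabelings of $G_{N,s}$ and $G_{N,L}$ with equal probability. Let $L\to\infty$ and $K-\mathsf{Hard}(G_{N,L})\to\Delta\in\mathbb R$. Then the certified gain tends to infinity. If $3^\Delta<1/2$, however, every symmetric optimum is eventually a strict saddle (Appendix B.2).

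**The role of training depth.** For a fixed law, $\delta$ decays doubly exponentially in $K$, so (4) eventually fails. Under a mild support condition, all directions are then stable (Appendix B.3).

**Theorem 2 (Deep training is stable).** *Fix $N\ge4$ and an exchangeable law that gives positive probability to the empty graph, a single edge and a single triangle, with all other vertices isolated. For all large $K$, the symmetric optimum reached from $W=V=I$ is a local minimum of the full loss. Gradient flow from every initialization sufficiently close to $(I,I)$ converges to a symmetric optimum.*

This covers every Erdős–Rényi law $G(N,p)$ with $0<p<1$, and extends the window (2) to an open set of initializations.

## 5 Extrapolation

### 5.1 A graph-dependent attenuation

To follow training out of the saddle, we enlarge the invariant subspace. Let $N\equiv3\pmod4$ be prime, let $\chi$ be the quadratic character modulo $N$, and let $J_{ij}=\chi(i-j)/\sqrt N$ be the normalized Paley matrix. Then $J^\top=-J$, $J\mathbf 1=0$ and $J^2=-F$.

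Put $\mathcal A=\operatorname{span}\{E,F,J\}$. These are exactly the matrices fixed by the relabelings $i\mapsto xi+y$ with $x$ a nonzero square. Exchangeability therefore makes $\mathcal A^2$ invariant under full-matrix gradient flow. Near the identity, we write
$$W=bE+aFe^{\alpha J},\qquad V=dE+cFe^{\beta J}. \tag{5}$$
In this section, $N\to\infty$ through such primes, with $N\le m\le N^3$.

**Definition 1 (Diffuse graphs).** A sequence of disconnected graphs is *diffuse* if there is a constant $C_0\ge1$ with the following property. For every $\eta\ge1/m$, the spectral projector of $P_G$ onto $[1-\eta,1]$ has diagonal entries at most $C_0m\eta/N$.

In words, few modes survive $K$ loops, and they are spread over the vertices. Let $d_T$ count the eigenvalues of $P_G$ on $\mathbf 1^\perp$ that are at least $1-3^{-T}\log^2N$. Diffuse graphs have $d_K\le C_0\log^2N$.

**Proposition 1 (Effective forward map).** *For the weights (5),*
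$$H_T=E+\gamma^{e_T}M_Te^{T(\alpha+\beta)J},$$
*where $M_T$ is a contraction on $\mathbf 1^\perp$ depending only on $G$, $T$ and $\alpha$. Fix $w_0>0$, and let $G$ be a uniformly relabeled diffuse graph. For $|\alpha|\le w_0/\sqrt m$ and $T\le K$,*
$$\mathbb E\bigl\|M_T-e^{-3^T\alpha^2\sigma(G)/2}(P_G^{3^T}-E)\bigr\|_1\le C\,d_TN^{-1/13},$$
*where $C$ depends only on $C_0$ and $w_0$.*

Thus a rotation of order $3^{-K/2}$ multiplies the attenuation in (1) by a constant factor that depends on $\sigma(G)$. The proof is in Appendix C.1.

### 5.2 From one factor to two

Let $G_1,G_2$ be diffuse sequences. Train on their uniform relabelings with probabilities $1-\varepsilon$ and $\varepsilon$, where $N^{-1/20}\le\varepsilon\le1/2$. Assume that $\varepsilon$, $\kappa_{G_i}$, $\delta_{G_i}$ and $\sigma(G_i)$ converge, and put
$$\sigma_i=\lim\sigma(G_i),\qquad q_i^\circ=\lim\frac{\kappa_{G_i}}{\kappa_{G_i}+\delta_{G_i}}.$$
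The number $q_i^\circ$ is the factor that symmetric training would learn from family $i$ alone.

**Theorem 3 (Gradient flow separates the families).** *Suppose $\sigma_1<\sigma_2$ and $q_1^\circ>q_2^\circ$. For large $N$, there is a neighborhood of $(I,I)$ in $\mathcal A^2$ such that full-matrix gradient flow converges from almost every point of it, with a limit satisfying the following.*

1. *The weights are within $o(1)$ of $(I,I)$ in operator norm.*
2. *For a uniform relabeling $G$ of $G_i$,*
$$\mathbb E\|H_K-E-q_i^\circ(P_G^m-E)\|_1\to0.$$
3. *With probability $1-o(1)$ over relabelings of $G_2$, the block makes a false connection at every depth $T\ge K+j_0$. The constant $j_0$ depends only on $C_0$, $\tau$ and $q_2^\circ$.*

*Proof Idea.* By Proposition 1, the loss is close to a sum of two quadratics, one in each family's attenuation. Analyticity extends this approximation to two derivatives. We then build a trapping region whose critical points are the symmetric saddle and points where both quadratics are nearly minimized (Appendix C.2).

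If $\delta_{G_1}=O(\varepsilon)$, the symmetric optimum gains at least $\log_3(1/\varepsilon)-O(1)$ loops. After symmetry breaking, the gain on the hard family is bounded independently of $\varepsilon$. The window can even be empty.

**Example 2 (Lower loss and no window).** Let $G_1$ consist of two stars and $G_2$ of two paths, each with component sizes $(N\pm1)/2$. Take $\varepsilon=N^{-1/20}$. Let $\pi^23^K/N^2\to\mu$, where $\mu>0$ is a constant that is sufficiently small in terms of $\tau$, and put
$$Z=\sum_{l\in\mathbb Z}e^{-2\mu l^2}.$$
Note that $Z\to\infty$ as $\mu\to0$. Theorem 3 applies, and the two limits compare as follows (Appendix C.3).

| Initialization | Training loss | Depths that solve $G_2$ |
|---|---|---|
| Exactly $(I,I)$ | $\frac\varepsilon2(Z-1+o(1))$ | All $T$ with $K+\log_3K+O(1)<T<\frac{41}{40}K-O(1)$ |
| Almost every nearby point of $\mathcal A^2$ | $\frac\varepsilon{2Z}(Z-1+o(1))$ | None, with probability $1-o(1)$ |

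## 6 Conclusion & Limitations

Exchangeable data make the pooled solution stationary, but they need not make it stable. With enough unresolved training error, the block can learn to recognize hard graphs from a spectral average and attenuate them separately. This improves the objective while removing the signal that further loops would have used. Tying the weights to $\operatorname{span}\{E,F\}$ prevents it.

Condition (4) is only sufficient. Under it, Theorem 1 shows that almost every full-matrix initialization avoids the symmetric optima. Theorem 3 identifies the endpoint only for perturbations in a six-dimensional subspace, and only when $\sigma_1<\sigma_2$. We do not prove that this endpoint is a local minimum in the full space. The exponents are not optimized, and we report no experiments.

## References

- Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry. NeurIPS, 2020.
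- A. Bansal et al. End-to-end algorithm synthesis with recurrent networks: Extrapolation without overthinking. NeurIPS, 2022.
- M. Chlon and L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.
- P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.
- W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.
- R. Horn and C. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
- J. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Programming* 176, 2019.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- X. Ma and S. Sojoudi. Transformers provably learn graph search: Training dynamics and the exponential power of depth. arXiv:2611.13594, 2026.
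- B. Misra and E. C. G. Sudarshan. The Zeno's paradox in quantum theory. *J. Math. Phys.* 18, 1977.
- T. Musat, T. Pimentel, N. Zucchet and T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.
- O. Nordenfors, F. Ohlsson and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.
- A. Schwarzschild et al. Can you learn an algorithm? Generalizing from easy to hard problems with recurrent networks. NeurIPS, 2021.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- H. Xiao and C. Li. When looping breaks benign overfitting: Spectral sharpening and statistical overthinking in looped transformers. arXiv:2612.33405, 2026.
- H. Yang, J. Huang, Z. Wang and B. Mirzasoleiman. Learning to extrapolate in depth with looped transformers. arXiv:2610.14456, 2026.
- Q. Ye, D. Fu, R. Jia and V. Sharan. Transformers provably learn algorithmic solutions for graph connectivity, but only with the right data. ICML, 2026.

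## A Problem Setting: Supporting Results

In the appendices, $P$, $\bar\Pi$ and $\bar H_t$ denote the restrictions of $P_G$, $\Pi_G$ and $H_t$ to $\mathbf 1^\perp$. Operators on $\mathbf 1^\perp$ are extended by zero on $\mathbf 1$.

### A.1 Standard facts

**(F1)** The antisymmetric operators on $\mathbf 1^\perp$ form an irreducible representation of the symmetric group (Fulton and Harris, Proposition 3.12). Every invariant quadratic form on them is therefore a multiple of $\|\cdot\|_F^2$.

**(F2)** The random-transposition walk has spectral gap $2/N$ (Diaconis and Shahshahani). Hence, for a uniform permutation $\pi$,
$$\operatorname{Var}f(\pi)\le\frac1{4N}\sum_{i,j}\mathbb E\bigl[f(\pi\circ(ij))-f(\pi)\bigr]^2.$$

**(F3)** The product of the $j$ largest singular values is submultiplicative (Horn and Johnson, Theorem 3.3.4).

**(F4)** For the gradient flow of a real-analytic function, a trajectory in a compact subset of the domain converges to a critical point (Łojasiewicz). The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (Shub, Theorem III.7, with the covering argument of Lee et al.). A manifold of critical points with positive definite normal Hessian consists of local minima, and nearby trajectories converge to points of it.

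### A.2 The loop as a product

Let $X^\top=\pm X$ and $R=e^{\alpha X}$. Define
$$M_0=P,\qquad M_{t+1}=M_tRM_t^\top M_tR^{-1}.$$

**Lemma 1.** *There are integers $u_j$ with $|u_j|\le T$, independent of $P$ and $\alpha$, such that*
$$M_T=P_1P_2\cdots P_{3^T},\qquad P_j=R^{u_j}PR^{-u_j}.$$
*The weights (3) give $H_T=E+\gamma^{e_T}M_T$. The weights (5) give $H_T=E+\gamma^{e_T}M_Te^{T(\alpha+\beta)J}$, with $X=J$.*

*Proof.* Transposition reverses the sequence $(u_j)$, and also negates it if $X$ is symmetric. Conjugation by $R$ adds one to each entry. The product formula follows by induction.

The weights commute with $E$, so every row sum before normalization is $bd$. Hence
$$\bar H_{t+1}=\gamma\bar H_te^{\alpha X}\bar H_t^\top\bar H_te^{\beta X}, \tag{6}$$
where $\beta=-\alpha$ in (3). Both formulas follow by induction from $e_{t+1}=3e_t+1$. For (5), we also use that $e^{t(\alpha+\beta)J}$ is orthogonal and commutes with $R$. ∎

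### A.3 Two eigenvalues

Put $\Lambda_T(\lambda)=\sum_{t<T}3^{T-1-t}h(\lambda^{2\cdot3^t})$. Then
$$0\le3^T\varphi-\Lambda_T\le\tfrac12. \tag{7}$$
Since $h'(r)=-(1+4r+r^2)/(1+r+r^2)^2$, we have $h'\le-2/3$ and $r|h'(r)|\le1$ on $[0,1]$.

**Lemma 2.** *Let $P=\operatorname{diag}(1,\lambda)$ with $0\le\lambda\le1$, let $X=\mathbf e_1\mathbf e_2^\top\pm\mathbf e_2\mathbf e_1^\top$, and put $z=\lambda^{3^T}$. As $\alpha\to0$,*
$$\|M_T\|_F^2=1+z^2+\nu_\pm\alpha^2(1-z^2)\Lambda_T(\lambda)+O(\alpha^3),$$
$$(M_T)_{11}=1+\tfrac12\alpha^2\bigl(\nu_\pm\Lambda_T(\lambda)-\omega_\pm(\lambda)\bigr)+O(\alpha^3),$$
*where $0\le\omega_\pm\le2T^2$ and $\omega_\pm(1)=0$.*

*Proof.* The case $\lambda=1$ is trivial, so assume $\lambda<1$.

**1. The norm.** Let $C_t=M_t^\top M_t$. Its determinant is $r_t=\lambda^{2\cdot3^t}$ for every $\alpha$. Writing $C=C_t$, we have
$$\operatorname{tr}C_{t+1}=\begin{cases}\operatorname{tr}(R^{-2}CRCRC),&X^\top=X,\\ \operatorname{tr}(C^2R^{-1}CR),&X^\top=-X.\end{cases}$$
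Expand in $\alpha$ with $C$ held fixed. In both cases the linear term vanishes for every $C$, and
$$\operatorname{tr}C_{t+1}=\operatorname{tr}C^3+|\nu_\pm|\alpha^2\bigl[\operatorname{tr}(C^3X^2)-\operatorname{tr}(C^2XCX)\bigr]+O(\alpha^3).$$
At $C=\operatorname{diag}(1,r_t)$, the bracket equals $\pm(1-r_t)(1-r_t^2)=\pm(1-r_t^3)h(r_t)$.

Suppose $\operatorname{tr}C_t=1+r_t+\nu_\pm\alpha^2(1-r_t)\Lambda_t+O(\alpha^3)$, which holds at $t=0$. The identity $\operatorname{tr}C^3=(\operatorname{tr}C)^3-3\det C\operatorname{tr}C$ gives
$$\operatorname{tr}C_t^3=1+r_t^3+3\nu_\pm\alpha^2(1-r_t^3)\Lambda_t+O(\alpha^3).$$
Since $\Lambda_{t+1}=3\Lambda_t+h(r_t)$, the first formula follows by induction.

**2. The top entry.** Conjugation by $\operatorname{diag}(1,-1)$ reverses the sign of $\alpha$. Therefore
$$M_T=\begin{pmatrix}1+\alpha^2g&\alpha x\\ \alpha y&z+\alpha^2g'\end{pmatrix}+O(\alpha^3).$$
The identity $\det M_T=z$ gives $g'=xy-zg$. Substituting into the first formula yields $2g=\nu_\pm\Lambda_T-\omega_\pm$, where
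$$\omega_\pm=\frac{x^2+y^2+2zxy}{1-z^2}\ge0.$$
By Lemma 1, $\partial_\alpha M_T|_0=\sum_ju_jP^{j-1}(XP-PX)P^{3^T-j}$. Summing a geometric series gives $|x|,|y|\le T(1-z)$, so $\omega_\pm\le2T^2$. ∎

## B Stability: Proofs

### B.1 Proof of Theorem 1

Write $\nu=\nu_\pm$ and $\Lambda=\Lambda_K$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P$.

**1. Reduce to pairs of eigenvalues.** Along (3), the loss on $G$ is
$$\tfrac12\bigl[q_*^2\|M_K\|_F^2-2q_*\operatorname{tr}(\bar\Pi M_K)+\kappa_G\bigr].$$
Its second derivative at zero is a quadratic form in $X$. The law of $X_\pm$ is orthogonally invariant, so we may average in an eigenbasis of $P$. Diagonal directions commute with $P$ and contribute nothing. Each off-diagonal direction has variance $1/n$ and affects only two eigenvectors.

The map $P\mapsto M_K$ is homogeneous of degree $m$. Lemma 2 therefore gives
$$\mathbb E_X\partial_\alpha^2\mathcal L_K\big|_0=\frac1n\mathbb E_G\Bigl[\nu q_*^2A_G-q_*\kappa_G\sum_j\bigl(\nu\Lambda(\lambda_j)-\omega_\pm(\lambda_j)\bigr)\Bigr], \tag{8}$$
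where
$$A_G=\sum_{i<j,\ \lambda_i>0}(\lambda_i^{2m}-\lambda_j^{2m})\Lambda(\lambda_j/\lambda_i).$$

**2. Separate the two eigenvalues.** Put $v_i=-m\log\lambda_i$, and interpret $ve^{-2v}$ as zero at $v=\infty$. The function $\Lambda$ is decreasing, vanishes at one, and is $\frac23Km$-Lipschitz in $\log\lambda$. For $i<j$, the quantity
$$\lambda_i^{2m}\bigl[\Lambda(\lambda_j)-\Lambda(\lambda_j/\lambda_i)\bigr]+\lambda_j^{2m}\bigl[\Lambda(\lambda_i)+\Lambda(\lambda_j/\lambda_i)\bigr]$$
thus lies between $0$ and $\frac23K(v_ie^{-2v_i}+v_je^{-2v_j})$. Also $\lambda_i^{2m}\Lambda(\lambda_i)\le\frac23Kv_ie^{-2v_i}$.

Sum these bounds, using $\sum_i\lambda_i^{2m}=\kappa_G+\delta_G$ and $\frac23ve^{-v}\le\frac14$. This gives
$$0\le(\kappa_G+\delta_G)\sum_j\Lambda(\lambda_j)-A_G\le\frac{nK}4\operatorname{tr}P^m. \tag{9}$$

**3. Collect the errors.** Insert (9) into (8) and divide by $\nu q_*^2$. Since $1/q_*=1+\delta/\kappa$, the main term is
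$$\mathbb E_G\Bigl[\Bigl(\delta_G-\frac\delta\kappa\kappa_G\Bigr)\frac1n\sum_j\Lambda(\lambda_j)\Bigr].$$
By (7), it differs from $m\delta(\sigma_{\rm res}-\sigma_{\rm cmp})$ by at most $\delta/2$. The error from (9) is at most $K\zeta/4$. The $\omega_\pm$ terms contribute at most $2K^2(\kappa+\delta)$. The total is at most $3K^2\zeta$.

**4. Conclude.** The gradient vanishes at a symmetric optimum, so the second derivative along (3) equals the Hessian form at $(aX,-cX)$. Under (4), its average is negative for one of the two signs. Fact (F4) gives the null-set statement. If $\sigma_{\rm res}>\sigma_{\rm cmp}$, the antisymmetric average is negative. By (F1), the form is then negative on every nonzero antisymmetric $X$. ∎

### B.2 Proof of Example 1

Use subscripts $1$ and $2$ for $G_{N,s}$ and $G_{N,L}$. Directly,
$$\delta(\sigma_{\rm res}-\sigma_{\rm cmp})=\frac{\kappa_1\delta_2-\kappa_2\delta_1}{4\kappa}\bigl(\sigma(G_{N,L})-\sigma(G_{N,s})\bigr).$$
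The graph $G_{N,L}$ is obtained from $G_{N,s}$ by adding edges, and both have maximum degree two. Hence $P_{G_{N,L}}\preceq P_{G_{N,s}}$. The function $\varphi(\lambda)+\frac29\lambda^2$ is nonincreasing, and $\operatorname{tr}P_{G_{N,s}}^2=3N/8+N/(2s)$. Eigenvalue monotonicity gives
$$\sigma(G_{N,L})-\sigma(G_{N,s})\ge\frac19\Bigl(\frac1s-\frac1L\Bigr)\ge\frac1{18s}.$$

A path on $L$ vertices has eigenvalues $\cos^2(\pi l/2L)$ for $0\le l<L$. Put $v=-m\log\cos^2(\pi/2L)$. The hypothesis gives $v\sim3^\Delta\log L$ and $m=L^{2+o(1)}$.

The function $-x^{-2}\log\cos x$ is increasing on $(0,\pi/2)$, and $s\le L/2$. It follows that
$$\delta_2\sim\frac NLe^{-2v},\qquad \delta_1=O\Bigl(\frac Nse^{-8v}\Bigr),\qquad \kappa_1\asymp\kappa\asymp\zeta\asymp\frac Ns .$$
Thus $\delta/\kappa\to0$, and the certified gain diverges. The ratio of the left side of (4) to the right side is at least $L^{1-2\cdot3^\Delta-o(1)}$. This tends to infinity when $3^\Delta<1/2$. ∎

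### B.3 Proof of Theorem 2

Constants here depend on the fixed law but not on $K$. Let $D_t$ be the derivative of $H_t$ at $(I,I)$ in a direction $(A,B)$, and put $U=P_G^{3^t}$. Then $D_0=0$ and
$$D_{t+1}=Y_t-\operatorname{diag}(Y_t\mathbf 1)U^3,\qquad Y_t=D_tU^2+UD_t^\top U+U^2D_t+UAU^2+U^3B. \tag{10}$$
By (1), $D_K$ vanishes on the tangent space to $\{\gamma=1\}$, which is
$$\mathcal T=\{(xI-z\mathbf 1\mathbf 1^\top,\ yI+z\mathbf 1\mathbf 1^\top):x,y,z\in\mathbb R\}.$$
Suppose $\|D_K\|_F\le\xi$ on all relabelings of the three listed graphs. We show that $(A,B)$ is within $C^K\xi$ of $\mathcal T$. The map $(A,B)\mapsto D_K$ has norm at most $C^K$. We may therefore replace $(A,B)$ by a pair within $O(\xi)$ of it finitely many times, at the cost of a factor $C^K$ in $\xi$ each time. Write $v=\mathbf e_i-\mathbf e_j$.

**1. One edge.** For the edge $ij$, we have $U=\Pi_G$ and $Uv=0$. Equation (10) gives $D_Kv=K\Pi_GBv$. The equations $\Pi_GBv=0$, over all $i\neq j$, say exactly that $B=yI+g\mathbf 1^\top$ for a scalar $y$ and a vector $g$. This linear system does not depend on $K$, so $B$ is within $O(\xi)$ of that form.

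**2. No edges.** Now $U=I$. Off the diagonal, $D_K$ is $e_K$ times the symmetric part of $A+B$ plus $K$ times its antisymmetric part. Hence $A+B$ is within $O(\xi)$ of a diagonal matrix. We may assume
$$B=yI+g\mathbf 1^\top,\qquad A=\operatorname{diag}(f)-g\mathbf 1^\top.$$

**3. One triangle.** Let $i,j$ lie on the triangle and let $l$ be isolated. Then $Uv=x_tv$ with $x_t=4^{-3^t}$. For $p_t=v^\top D_t\mathbf e_l$ and $p_t'=\mathbf e_l^\top D_tv$, equation (10) reads
$$p_{t+1}=(1+x_t^2)p_t+x_tp_t'-(x_t-x_t^3)v^\top g,\qquad p'_{t+1}=(1+x_t^2)p_t'+x_tp_t.$$
All terms have the same sign, so $|p_K|\ge(x_0-x_0^3)|g_i-g_j|$. Thus $g$ is within $O(\xi)$ of a constant vector. After subtracting an element of $\mathcal T$, we may assume $B=0$ and $A=\operatorname{diag}(f)$.

Put $y_t=\mathbf 1^\top D_tv$. Using $D_t\mathbf 1=0$ in (10) gives
$$y_{t+1}=y_t+(x_t^2-x_t^4)(y_t+v^\top f).$$
Hence $|y_K|\ge(x_0^2-x_0^4)|f_i-f_j|$, and $f$ is also nearly constant. Altogether,
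$$\mathbb E\|D_K\|_F^2\ge C^{-K}\operatorname{dist}\bigl((A,B),\mathcal T\bigr)^2. \tag{11}$$

**4. Pass to the optimum.** The flow from $(I,I)$ preserves $a=c$ and $b=d$. Its limit is therefore a positive multiple of $W=V=E+\sqrt{\gamma_*}F$, and the loss is invariant under this scaling.

On the segment from $(I,I)$ to this pair, the states are bounded and the row sums equal one. The first two parameter derivatives of $H_K$ are thus at most $C^K$ there. The segment has length $O(\delta)$, and the mean squared residual at its end is at most $\delta$. The Hessian at the optimum consequently differs from the form $\mathbb E\|D_K\|_F^2$ by $O(C^K\sqrt\delta)$.

Since $\delta$ decays doubly exponentially, (11) gives at least $2N^2-3$ positive eigenvalues for large $K$. The symmetric optima form a three-dimensional manifold of critical points, which accounts for the remaining directions. Fact (F4) and continuous dependence on the initialization finish the proof. ∎

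## C Extrapolation: Proofs

### C.1 Proof of Proposition 1

The formula for $H_T$ is Lemma 1. Each $P_j$ is an orthogonal conjugate of $P$, so $\|M_T\|\le1$.

Instead of relabeling the graph, we fix $P$ and conjugate $J$ by a uniform permutation. Work on $\mathbf 1^\perp$, and set $k=3^T$, $Q=I-P$ and $\eta=N^{1/6}/m$. Let $S$ be the spectral projector of $P$ onto $[1-\eta,1]$. Diffuseness gives $S_{ii}\le C_0N^{-5/6}$ and $\operatorname{rank}S\le C_0N^{1/6}$.

**1. Fast modes decay.** Let $U=P_l\cdots P_1$ be any product of factors with $|u_j|\le K$. We claim that
$$\|(U-P^l)(I-S)\|\le CK|\alpha|\eta^{-1/2}\le CKN^{-1/12}. \tag{12}$$
With $Q_j=I-P_j$, we have
$$U-P^l=\sum_jP_l\cdots P_{j+1}(Q-Q_j)P^{j-1},$$
$$Q-Q_j=(Q^{1/2}-Q_j^{1/2})Q^{1/2}+Q_j^{1/2}(Q^{1/2}-Q_j^{1/2}),$$
and $\|Q^{1/2}-Q_j^{1/2}\|\le2K|\alpha|$.

Take unit vectors $x,y$ with $Sx=0$, and put $y_j=P_{j+1}\cdots P_ly$. Then
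$$|y^\top(U-P^l)x|\le2K|\alpha|\sum_j\Bigl(\|Q^{1/2}P^{j-1}x\|+\|Q_j^{1/2}y_j\|\,\|P^{j-1}x\|\Bigr).$$
The first sum is at most $1+\sum_{i\ge1}i^{-1/2}e^{-i\eta/2}\le C\eta^{-1/2}$. For the second, the bounds $\|Q_j^{1/2}y_j\|^2\le\|y_j\|^2-\|y_{j-1}\|^2$ sum to at most one, and $\sum_j\|P^{j-1}x\|^2\le1/\eta$. Cauchy–Schwarz proves (12).

**2. Slow modes see a spectral average.** Let $g$ be a fixed symmetric operator with $\|g\|\le1$, and write $\bar g=\operatorname{tr}g/n$. We claim that
$$\mathbb E\|S(JgJ+\bar gI)S\|_F\le CN^{-1/12}. \tag{13}$$
By (F1), the entries of $J$ in any orthonormal basis of $\mathbf 1^\perp$ are uncorrelated apart from antisymmetry, with off-diagonal second moment $1/(n-1)$. Hence
$$\mathbb E[JgJ]=\frac{g-(\operatorname{tr}g)I}{n-1}=-\bar gI+O(1/N).$$

Take unit vectors $\phi,\psi$ in the range of $S$. Let $B$ be the largest absolute coordinate of $\phi,\psi,J\phi,J\psi$. With $v=\mathbf e_i-\mathbf e_j$, the transposition $(ij)$ changes $J$ by $-vv^\top J-Jvv^\top$. It therefore changes $\phi^\top JgJ\psi$ by at most $CB\sum_y|v^\top y|$, where $y$ ranges over
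$$\psi,\quad J\psi,\quad gJ\psi,\quad JgJ\psi,\quad gJ\phi,\quad JgJ\phi.$$
Each of these vectors satisfies $\sum_{i,j}(v^\top y)^2\le2N$. By (F2), the variance is at most $C\,\mathbb EB^2$.

Off the diagonal, a row of $\sqrt NJ$ is a uniformly random balanced sign vector. We may generate it from a uniform perfect matching by orienting the pairs independently. Given the matching, $\sqrt N(J\psi)_i$ is a Rademacher sum of variance at most two, so its fourth moment is at most $12$. Summing over $i$ gives $\mathbb E\|J\psi\|_\infty^2\le CN^{-1/2}$. Also $\psi_i^2\le S_{ii}$, and the same bounds hold for $\phi$. Thus $\mathbb EB^2\le CN^{-1/2}$. Summing over pairs from an orthonormal basis of the range of $S$ proves (13).

**3. Track the slow modes.** Define polynomials in $P$ by
$$f_0=0,\qquad f_j=f_{j-1}+Q(u_j-f_{j-1}),\qquad g_j=u_jQ(u_j-f_{j-1}).$$
Then $\|f_j\|\le K$ and $\|g_j\|\le2K^2$. Moreover,
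$$2g_j-(f_j^2-f_{j-1}^2)=(2Q-Q^2)(u_j-f_{j-1})^2\succeq0,$$
so every partial sum of the $\bar g_j$ is nonnegative.

Put $Y_j=S+\alpha f_jJS$. Taylor expansion gives
$$e^{-\alpha u_jJ}Y_{j-1}=S+\alpha(f_{j-1}-u_j)JS+\alpha^2Z_j,\qquad\|Z_j\|\le CK^2.$$
Now use $P_j=I-e^{\alpha u_jJ}Qe^{-\alpha u_jJ}$ and $\|QS\|\le\eta$. We obtain
$$P_jY_{j-1}=e^{-\alpha^2\bar g_j}Y_jP+\alpha^2\Xi_j+O\bigl(K|\alpha|\eta+K^3|\alpha|^3\bigr), \tag{14}$$
where
$$\Xi_j=(Jg_jJ+\bar g_jI)S-QZ_j.$$
Here $\|\Xi_j\|\le CK^2$, and (13) gives $\mathbb E\|S\Xi_j\|\le CK^2N^{-1/12}$. Splitting $\Xi_j=S\Xi_j+(I-S)\Xi_j$ and applying (12) yields
$$\mathbb E\|P_k\cdots P_{j+1}\Xi_j\|\le CK^3\bigl(N^{-1/12}+e^{-\eta(k-j)}\bigr).$$

Iterate (14), starting from $Y_0=S$. The accumulated scalar factors are at most one. We also have $k\alpha^2\le w_0^2$, $\alpha^2/\eta\le w_0^2N^{-1/6}$ and $k|\alpha|\eta\le w_0N^{-1/3}$. Since $M_T^\top=P_k\cdots P_1$ and $\|Y_k-S\|\le K|\alpha|$, we get
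$$\mathbb E\bigl\|\bigl(M_T^\top-e^{-\alpha^2\sum_j\bar g_j}P^k\bigr)S\bigr\|\le CK^3N^{-1/12}. \tag{15}$$

**4. Identify the exponent.** Consider the antisymmetric case of Lemma 2. There the vector $x_j=P_j\cdots P_1\mathbf e_1$ equals $\mathbf e_1+\alpha f_j(\lambda)X\mathbf e_1+O(\alpha^2)$. Hence
$$\mathbf e_1^\top(x_j-x_{j-1})=-(R^{-u_j}\mathbf e_1)^\top QR^{-u_j}x_{j-1}=-\alpha^2g_j(\lambda)+O(\alpha^3).$$
Comparison with Lemma 2 gives $2\sum_jg_j=\Lambda_T+\omega_-$. By (7),
$$\sum_j\bar g_j=\tfrac12k\sigma(G)+O(K^2).$$
On the fast modes, inserting the scalar $e^{-k\alpha^2\sigma(G)/2}$ changes $P^k$ by at most $k\alpha^2e^{-k\eta}\le\alpha^2/\eta$. Equations (12) and (15) now give
$$\mathbb E\|M_T-e^{-k\alpha^2\sigma(G)/2}P^k\|\le CK^3N^{-1/12}.$$

**5. Pass to the trace norm.** If $2d_T\le n$, fact (F3) bounds the $2d_T$-th singular value of $M_T$ by
$$\lambda_{d_T+1}^{k/2}\le e^{-(\log^2N)/2}.$$
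In every case, the difference in Step 4 therefore has at most $3d_T$ singular values above $2e^{-(\log^2N)/2}$. Since $d_T\ge1$ and $K=O(\log N)$, the proposition follows. ∎

### C.2 Proof of Theorem 3

The loss at (5) depends only on
$$\ell=e_K\log\gamma,\qquad w=\alpha\sqrt m,\qquad \vartheta=K\beta.$$
Put $(p_1,p_2)=(1-\varepsilon,\varepsilon)$, $\kappa_i=\kappa_{G_i}$, $Z_i=\kappa_{G_i}+\delta_{G_i}$ and $q_i=e^{\ell-\sigma(G_i)w^2/2}$.

**1. Approximate the loss with two derivatives.** We claim that, in $C^2$ on compact sets,
$$\mathcal L_K=\tfrac12\sum_ip_i\bigl(Z_iq_i^2-2\kappa_iq_i\cos\vartheta+\kappa_i\bigr)+O(N^{-1/15}). \tag{16}$$
We have $K(\alpha+\beta)=\vartheta+Kw/\sqrt m$, and $e^{xJ}=(\cos x)I+(\sin x)J$ on $\mathbf 1^\perp$. It therefore suffices to bound, for each family, the three entire functions of $w$
$$\mathbb E\operatorname{tr}(M_K^\top M_K)-Z_ie^{-\sigma(G_i)w^2},\qquad \mathbb E\operatorname{tr}(\bar\Pi M_K)-\kappa_ie^{-\sigma(G_i)w^2/2},\qquad \mathbb E\operatorname{tr}(\bar\Pi M_KJ).$$
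Let $f$ be any of them. Proposition 1 and $\operatorname{tr}(\bar\Pi J)=0$ give $f=O(N^{-1/14})$ on bounded real intervals.

For complex $|z|\le1$, we have $e^{zJ}Pe^{-zJ}=P+z(QJ-JQ)+O(|z|^2)$. For a complex unit vector $x$,
$$\|(P+z(QJ-JQ))x\|^2\le1-\|Qx\|^2+4|z|\,\|Qx\|+4|z|^2\le1+8|z|^2.$$
Real rotations preserve norms, so $\|P_j\|\le1+C/m$ whenever $|\operatorname{Im}w|\le1/K$. Hence $\|M_K\|\le C$ on this strip. Cauchy's estimate gives $|f^{(l)}|\le C_lNK^l$ on bounded real intervals.

On a fixed interval, for $j\le2<l$ and $0<\xi\le1$, the standard interpolation inequality reads
$$\|f^{(j)}\|_\infty\le C_l\bigl(\xi^{-j}\|f\|_\infty+\xi^{l-j}\|f^{(l)}\|_\infty\bigr).$$
Taking $\xi=N^{-1/1000}$ and $l=2000$ proves (16).

**2. Locate the critical points.** Put $r_i=q_i(Z_iq_i-\kappa_i\cos\vartheta)$. The critical points are the zeros of
$$\Psi_N=\Bigl(\partial_\ell\mathcal L_K,\ \ \varepsilon^{-1}\bigl(\partial_w+\sigma(G_1)w\,\partial_\ell\bigr)\mathcal L_K,\ \ \partial_\vartheta\mathcal L_K\Bigr).$$
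Since $N^{-1/15}=o(\varepsilon)$, equation (16) shows that $\Psi_N$ converges in $C^1$ on compact sets to
$$\Psi=\Bigl(p_1r_1+p_2r_2,\ \ -(\sigma_2-\sigma_1)wr_2,\ \ \sin\vartheta\sum_ip_i\kappa_iq_i\Bigr).$$
All constants in $\Psi$ take their limiting values, so $p_2=0$ is allowed.

For $|\vartheta|\le1$, the map $\Psi$ has exactly three zeros, all with $\vartheta=0$:

- One has $w=0$ and $e^\ell=\lim q_*>q_2^\circ$. There $r_2>0$, and the Jacobian is diagonal with signs $(+,-,+)$.
- Two have $q_1=q_1^\circ$, $q_2=q_2^\circ$ and $w=\pm w_*$, where $w_*^2=2\log(q_1^\circ/q_2^\circ)/(\sigma_2-\sigma_1)$. There $(r_1,r_2,\vartheta)$ are local coordinates, in which the Jacobian is triangular and invertible.

Fix a compact set containing these zeros. For large $N$, every critical point in it with $|\vartheta|\le1$ is within $o(1)$ of one of them, and at most one lies near each. The one near $w=0$ is the symmetric optimum. It has $\partial_w^2\mathcal L_K<0$, so it is a strict saddle within $\mathcal A^2$.

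**3. Write the flow.** The matrices $E,F,J$ are orthogonal, with squared Frobenius norms $1,n,n$. Gradient flow therefore gives
$$\dot\ell=-e_K^2\Bigl(\frac1{b^2}+\frac1{d^2}+\frac1{na^2}+\frac1{nc^2}\Bigr)\partial_\ell\mathcal L_K,\qquad \dot w=-\frac m{na^2}\partial_w\mathcal L_K,\qquad \dot\vartheta=-\frac{K^2}{nc^2}\partial_\vartheta\mathcal L_K .$$
The quantities $na^2$, $nc^2$, $-b^2$ and $-d^2$ all change by the same amount, and $\gamma$ is strictly increasing in that amount. Start within $1/N$ of $(I,I)$. Whenever $\ell$ is bounded, we have $\gamma=1+o(1)$, which forces $a,b,c,d=1+o(1)$.

**4. Trap the trajectory.** For $|w|\le w_*+1$ and $|\vartheta|\le1$, the first component of $\Psi$ has a unique zero in $\ell$, with positive $\ell$-derivative. By the implicit function theorem, $\partial_\ell\mathcal L_K$ has a nearby zero $\ell_N(w,\vartheta)$ whose gradient is bounded uniformly in $N$. Define
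$$\Omega=\{|w|\le w_*+1,\ \ |\vartheta|\le1,\ \ |\ell-\ell_N|\le N^{-1/15}\}.$$
The flow points strictly inward on each face:

- On $|\vartheta|=1$, the derivative $\partial_\vartheta\mathcal L_K$ has the sign of $\vartheta$.
- On $|\ell-\ell_N|=N^{-1/15}$, the coordinate $\ell$ moves inward at speed of order $m^2N^{-1/15}$. The value of $\ell_N$ changes at speed $O(m/n)$, which is much smaller.
- On $|w|=w_*+1$, the limiting values satisfy $q_2/q_2^\circ<q_1/q_1^\circ$ and $p_1r_1+p_2r_2=0$. Since $r_i$ has the sign of $q_i/q_i^\circ-\cos\vartheta$, this forces $r_2<0$. Also $\partial_\ell\mathcal L_K=o(\varepsilon)$ on $\Omega$. Hence $\partial_w\mathcal L_K$ has the sign of $w$.

The trajectory from $(I,I)$ converges to the symmetric optimum, which is interior to $\Omega$. All sufficiently nearby trajectories in $\mathcal A^2$ therefore enter $\Omega$ and stay there. By (F4), they converge, and almost all avoid the saddle.

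Their limits satisfy $q_i\to q_i^\circ$, $|w|\to w_*$ and $\vartheta\to0$ as $N\to\infty$. Step 3 gives part 1, and Proposition 1 gives part 2.

**5. Close the window.** We use the following averaging fact. Let $A,B$ be vertex sets of size at least $xN$, and let $D$ be any matrix. Since $\sum_i|D_{ii}|$ and $\|D\|_F$ are at most $\|D\|_1$, there are $i\in A$ and $j\in B$ with
$$N\bigl(|D_{ii}|+|D_{jj}|+|D_{ij}|\bigr)\le3\|D\|_1/x. \tag{17}$$

By part 2, with probability $1-o(1)$ on $G_2$,
$$\gamma\|\bar H_K\|^2\le q_2^\circ<1,\qquad \|\bar H_K\|_1\le1+\operatorname{tr}P^m.$$
Diffuseness bounds $\operatorname{tr}P^m$ in terms of $C_0$. By (6), one loop multiplies both $\|\bar H_t\|$ and $\|\bar H_t\|_1$ by at most $\gamma\|\bar H_t\|^2$. Hence, for all $j\ge0$,
$$\|\bar H_{K+j}\|_1\le(q_2^\circ)^j\|\bar H_K\|_1. \tag{18}$$
Diffuseness also forces every component to have at least $N/C_0$ vertices. Apply (17) to two different components with $D=\bar H_{K+j}=H_{K+j}-E$. For $j\ge j_0(C_0,\tau,q_2^\circ)$, its right side is below $(1-\tau)/(1+\tau)$. Some disconnected pair then has score above $\tau$. ∎

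### C.3 Proof of Example 2

Suitable primes exist by the prime number theorem for arithmetic progressions. Write $\theta(x)=\sum_{l\in\mathbb Z}e^{-xl^2}$, so that $Z=\theta(2\mu)$ and $\theta(x)\sim\sqrt{\pi/x}$ as $x\to0$.

**1. Verify the hypotheses.** For the stars, $N-4$ eigenvalues equal $1-1/(N-1)$, two equal one, and two tend to $1/2$. Thus $\sigma_1=0$, $q_1^\circ=1$, and $\delta_{G_1}$ is exponentially small in $N$. For $\eta<1/(N-1)$, the projector in Definition 1 is $\Pi_G$. For larger $\eta$, the quantity $m\eta/N$ is bounded below. The stars are therefore diffuse.

A path on $L$ vertices has non-constant eigenvectors $\sqrt{2/L}\cos(\pi l(i-\frac12)/L)$, with eigenvalues $\cos^2(\pi l/2L)$. At most $1+L\sqrt\eta$ eigenvalues are at least $1-\eta$. The projector thus has diagonal $O(1/N+\sqrt\eta)=O(m\eta/N)$, so the paths are diffuse. Moreover,
$$\kappa_{G_2}+\delta_{G_2}\to Z,\qquad q_2^\circ=1/Z,\qquad \sigma_2=\int_0^1\varphi\bigl(\cos^2(\pi x/2)\bigr)\,dx>0.$$

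**2. Compare the losses and certify the symmetric window.** We have $\kappa=1$ and $\delta=\varepsilon(Z-1+o(1))$, which gives the symmetric loss. Since $K=2\log_3N+O(1)$, equation (2) gives
$$\mathsf{Hard}(G_2)=K+\log_3K+O(1),\qquad \underline T_K=\tfrac{41}{40}K+O(1).$$

At the limit in Theorem 3, stationarity in (16) gives $\vartheta=O(\varepsilon)$ and $q_1=1+O(\varepsilon)$. The star term in (16) is therefore $O(\varepsilon^2)$. The path term is $\frac\varepsilon2(1-1/Z+o(1))$, and the remainder is $o(\varepsilon)$. This gives the second loss.

It remains to show that this limit fails on $G_2$ at every depth. Each statement below holds with probability $1-o(1)$.

**3. Depths $T<K$.** Suppose $H=H_T$ solves $G_2$. The diagonal labels force $H_{ii}>0$. For a component $C$, let $x_i=\sqrt{H_{ii}}$ on $C$ and $x_i=0$ elsewhere. Then
$$\tau\|x\|^4\le x^\top Hx\le\|H\|\,\|x\|^2.$$
Adding over the two components gives
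$$\tau\operatorname{tr}H_T\le2\|H_T\|. \tag{19}$$
Since $\sigma_1=0$ and $q_1^\circ=1$, we have $\ell\to0$. Hence $\gamma^{e_T}\to1$ uniformly for $T\le K$, and $\|H_T\|\le1+o(1)$.

The path spectrum gives $d_T=O(\log N\cdot\operatorname{tr}P^{3^T})$. By Markov's inequality and a union bound, the error in Proposition 1 is $o(\operatorname{tr}P^{3^T})$ simultaneously for all $T\le K$. Also $e^{-\sigma_2w_*^2/2}=1/Z$ and $K(\alpha+\beta)\to0$. For every $T<K$, it follows that
$$\operatorname{tr}H_T\ge\bigl(Z^{-1/3}-o(1)\bigr)\operatorname{tr}P^{3^T}\ge Z^{2/3}-o(1).$$
This contradicts (19) when $\mu$ is small.

**4. Depth $T=K$.** Give the vertices of each path positions $x,y\in[0,1]$. The eigenvector expansion shows that $N(P_G^m)_{ij}\to2k_\mu(x,y)$ uniformly within a path, where
$$k_\mu(x,y)=1+2\sum_{l\ge1}e^{-\mu l^2}\cos(\pi lx)\cos(\pi ly).$$
In particular,
$$k_\mu(0,0)=k_\mu(1,1)=\theta(\mu),\qquad k_\mu(\tfrac12,\tfrac12)=\theta(4\mu),\qquad k_\mu(0,1)=2\theta(4\mu)-\theta(\mu).$$

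Consider the limiting scores of the matrix $E+(P_G^m-E)/Z$. As $\mu\to0$, the score between the two ends of one path tends to $1/(1+2\sqrt2)$. The score between the midpoints of different paths tends to the larger value $1/(1+\sqrt2)$.

For small fixed $\mu$, this strict gap persists on vertex sets of linear size around those positions. By part 2 of Theorem 3 and (17), it also holds for some such pairs in $H_K$. A connected pair then scores below a disconnected pair, so no threshold labels both correctly.

**5. Depths $T>K$.** We have $\|\bar H_K\|_1\to\theta(\mu)/Z$, which is less than two for small $\mu$. By (18), $\|\bar H_T\|_1\le2/Z$ for every $T>K$. Both components have at least $N/3$ vertices. Equation (17) therefore gives a disconnected pair with score at least $(1-18/Z)/(1+18/Z)$. This exceeds $\tau$ when $\mu$ is small. ∎
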